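# THE CONVEX CALIBRATION DIMENSION OF THE SOFT F_β LOSS: THE EXPONENT 5/4, AND THE COST OF CLIPPING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** With $s$ labels, the soft Dice score of a nonnegative vector $x$ against a label set $A$ is $2\langle \mathbf 1_A,x\rangle/(|A|+\|x\|_2^2)$. It extends the $F_1$ score, and it is not concave in $x$. Its rank is $s^2-s+2$, as for $F_1$, so the known constructions give a consistent convex surrogate with about $s^2$ outputs. For $F_1$ itself, Zhang has shown that this order is necessary. We prove that the convex calibration dimension of the soft Dice loss is $\Theta(s^{5/4})$. The same holds for its analogue at every fixed point of the $F_\beta$ scale, and if label sets have at most $K$ elements the dimension is $\Theta(sK^{1/4})$. The upper bound comes from a nonlinear convex surrogate that is exactly calibrated and has a linear regret transfer. It also covers fractional labels, for which the rank is infinite. The lower bound is a feasible-subspace witness, so that method is sharp up to a constant factor.

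If soft Dice reports are confined to $[0,1]^s$, the dimension returns to $\Theta(s^2)$. This already happens on a class of label sets for which unconfined reports need only $O(s)$ outputs.

## 1. Introduction

**The objects.** Fix $s\ge2$ labels and $\beta\in(0,\infty)$. Put
$$b=\beta^2,\qquad \gamma=1+b,\qquad \gamma'=1+1/b,\qquad \theta=1/\gamma .$$
For an outcome $y$ and a report $x$ in $\mathbb R_+^s$, define the *sizes* $k(y)=\sum_j y_j^{\gamma'}$ and $l(x)=\sum_j x_j^{\gamma}$. The *soft $F_\beta$ score* is
$$F(y,x)=\frac{(1+b)\langle y,x\rangle}{b\,k(y)+l(x)},\qquad F(0,0)=1, \tag{1}$$
and the loss is $1-F$. On indicator vectors, (1) is the usual $(1+b)|A\cap B|/(b|A|+|B|)$.

At $\beta=1$, formula (1) is the Dice objective of Milletari, Navab and Ahmadi [6], widely used in image segmentation. For other $\beta$ the exponents are our choice. Young's inequality gives $0\le F\le1$, and $1+b$ is the only exponent in $l(x)$ for which $\mathbf 1_A$ is a best report against a nonempty set $A$.

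We write $L^{\rm soft}_{s,K}$ for this loss when the outcomes are the label sets of size at most $K$ and the reports range over $\mathbb R^s_+$. We write $L^{\rm clip}_s$ for the loss at $\beta=1$ with all label sets as outcomes and reports in $[0,1]^s$. Clipping corresponds to a sigmoid or softmax output layer, as in [6].

The *convex calibration dimension* $\mathrm{CCdim}$ of Ramaswamy and Agarwal [3] is the least number of real outputs of a calibrated convex surrogate.

**The source and what it leaves open.** For set-valued reports, Nowak-Vila, Bach and Rudi [4] and Zhang, Ramaswamy and Agarwal [5] gave calibrated surrogates with $s^2+1$ outputs. Zhang [2] found the exact rank $s^2-s+2$ at $\beta=1$ and proved $\mathrm{CCdim}=\Theta(s^2)$.

Our source [1] shows that the score matrix has the same rank for every $\beta$, and that the rank becomes linear only at the two ends of the scale. It also studies $\mathrm{fsd}$, the best lower bound available from the feasible-subspace theorem of [3]. At two and three labels it finds that too few reports can tie for this bound to reach the affine dimension. Its Sections 8 and 10 leave two possibilities: the lower-bound method is weak, or a nonlinear convex surrogate beats the linear ones.

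The same alternative arises for (1), at every $s$. Each column $F(\cdot,x)$ is linear in $\mathbf 1_A$ on each nonzero cardinality layer. It therefore lies in the column space of the left factor of [1, Remark 8.3], which the set-valued columns already span. So the rank at $K=s$ is still $s^2-s+2$. We know of no earlier upper bound below quadratic order, and of no earlier lower bound. Work on soft Dice, such as [7, 8, 9], studies its optimisers, its relation to the set-valued score and its use with fractional labels.

**What this paper settles.** For the soft scale, nonlinear surrogates beat the rank by a polynomial factor, and the feasible-subspace bound has the right order.

- *The upper bound* (Sections 3 and 4). There is a calibrated convex surrogate with $O(sK^{1/4})$ outputs. It has the same Bayes risk as the target and a linear regret transfer. Only the ratio of the largest to the smallest nonzero outcome size matters, and the outcomes may be fractional (Theorem 4.2).
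- *The lower bound* (Section 5). Both $\mathrm{fsd}(L^{\rm soft}_{s,K})$ and $\mathrm{CCdim}(L^{\rm soft}_{s,K})$ are $\Theta(sK^{1/4})$ for $1\le K\le s$, with constants depending only on $\beta$ (Theorem 5.3).
- *Clipped reports* (Section 6). $\mathrm{CCdim}(L^{\rm clip}_s)=\Theta(s^2)$ (Theorem 6.2). Coordinates that reach the value 1 one after another can make $\Omega(s)$ different report sizes optimal at once.

At $\beta=1$ the results are as follows. All four scores have rank $s^2-s+2$.

| reports | size term in the denominator | CCdim | reference |
|---|---|---|---|
| $\{0,1\}^s$ | $\sum_j x_j$ | $\Theta(s^2)$ | [2] |
| $[0,1]^s$ | $\sum_j x_j$ | $\Theta(s^2)$ | Section 7, from [2] |
| $[0,1]^s$ | $\sum_j x_j^2$ | $\Theta(s^2)$ | Theorem 6.2 |
| $[0,\infty)^s$ | $\sum_j x_j^2$ | $\Theta(s^{5/4})$ | Theorem 5.3 |

The exponent has a short explanation. Consider the best expected score among reports of size $r^2$. A power of this function extends holomorphically to the half-plane $\operatorname{Re}r>0$, and it varies by a fixed proportion near $r=1$ and near $r=\sqrt K$. This limits the multiplicity of a tie near $r$ to $O(\min\{r,\sqrt K/r\})$, which is largest at $r=K^{1/4}$. Each unit of multiplicity costs about $s$ outputs.

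Several ingredients come from earlier work. That extra reports can lower the dimension is known from classification with abstention [10]. Convex envelopes over a moment space are used for continuous graphical models by Bauermeister et al. [12], following Fix and Agarwal [11]. In [12] the relaxation gap tends to zero as the degree grows, whereas we need it to vanish at a finite degree for all distributions at once. Counting complex zeros to bound the number of modes of a mixture appears in [13], with matching examples in [14].

## 2. Preliminaries

The letters $c,C$ denote positive constants depending only on $\beta$. Distributions have finite support unless stated otherwise.

**Calibration.** For a signed measure $h$ on outcomes, let $S_h(x)=\sum_y h_yF(y,x)$. For $p\ge0$, the Bayes score and the regret are
$$B(p)=\sup_xS_p(x),\qquad g_p(x)=B(p)-S_p(x).$$
The supremum is attained for all the losses considered here.

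A surrogate of dimension $d$ consists of a convex set $\mathcal C\subseteq\mathbb R^d$, convex functions $\psi_y:\mathcal C\to\mathbb R_+$, and a link $\mathrm{pred}$ from $\mathcal C$ to the reports. It is *calibrated* if $g_p(\mathrm{pred}\,u_i)\to0$ for every distribution $p$ and every minimising sequence $(u_i)$ of $\sum_yp_y\psi_y$. With finitely many reports this is the definition in [3].

**The feasible-subspace bound.** Let $x^*$ be optimal at $p$. Let $\mathrm{Lin}(p)$ consist of those $h\in\mathbb R^{\operatorname{supp}p}$ such that $x^*$ is optimal at both $p+\varepsilon h$ and $p-\varepsilon h$ for some $\varepsilon>0$. Equivalently,
$$|S_h(x)-S_h(x^*)|\le g_p(x)/\varepsilon\qquad\text{for every report }x. \tag{2}$$
So $\mathrm{Lin}(p)$ is a linear space containing $p$.

The function $p'\mapsto B(p')-S_{p'}(x^*)$ is nonnegative and vanishes at $p$. Hence $h\in\mathrm{Lin}(p)$ exactly when $B$ is affine on a segment centred at $p$ in direction $h$. In particular, $\mathrm{Lin}(p)$ does not depend on $x^*$. Put
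$$\mathrm{val}(p)=\operatorname{codim}\mathrm{Lin}(p),\qquad \mathrm{fsd}=\sup_p\mathrm{val}(p).$$
The feasible subspace of [3] is the part of $\mathrm{Lin}(p)$ of total mass zero, so for a finite matrix these are the quantities of [1, Proposition 2.1].

The next statement is [3, Theorem 16]; see also [15]. We include a proof because our report sets are infinite.

**Proposition 2.1.** $\mathrm{CCdim}\ge\mathrm{fsd}$.

*Proof.* Take a calibrated surrogate of dimension $d$ and a distribution $p$. The functions $\psi_y$ have a common domain, so Fenchel duality for their weighted sum holds with dual attainment. This gives affine minorants $\alpha_y+\langle w_y,u\rangle\le\psi_y(u)$, for $y\in\operatorname{supp}p$, with
$$\sum_yp_yw_y=0,\qquad \sum_yp_y\alpha_y=\inf\sum_yp_y\psi_y .$$
Along a minimising sequence $(u_i)$, the slack in each minorant tends to zero.

Suppose $\sum_y h_yw_y=0$. Then for small $\varepsilon$ the same sequence is minimising for both $p\pm\varepsilon h$. Calibration, applied after normalising these measures, gives
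$$B(p+\varepsilon h)+B(p-\varepsilon h)=\lim_i2S_p(\mathrm{pred}\,u_i)\le2B(p).$$
As $B$ is convex, it is affine on that segment. So $\mathrm{Lin}(p)$ contains a subspace of codimension at most $d$. □

**Layer sums.** For $h$ supported on nonempty label sets, put $a_k=\sum_{|A|=k}h_A\mathbf 1_A$. Then
$$S_h(x)=(1+b)\sum_k\frac{\langle a_k,x\rangle}{bk+l(x)}. \tag{3}$$
For $1\le k\le s-1$ the indicators of the $k$-sets span $\mathbb R^s$ [2, Lemma 4.1]. So when $h$ ranges over the signed measures on a union of such layers, the vectors $a_k$ range independently over $\mathbb R^s$.

**Direction and size.** For nonzero $y,x$ put $\hat y=y/\|y\|_{\gamma'}$ and $\hat x=x/\|x\|_\gamma$. Then
$$F(y,x)=\langle\hat y,\hat x\rangle\,\kappa_b\big(k(y),l(x)\big),\qquad \kappa_b(k,l)=\frac{k^{1-\theta}l^{\theta}}{(1-\theta)k+\theta l}. \tag{4}$$
The factor $\kappa_b$ is a geometric mean divided by an arithmetic mean. As a function of $l$ it increases strictly to the value 1 at $l=k$ and then decreases. For $k,l\in[1,K]$,
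$$\kappa_b(k,l)\ge1/K,\qquad \kappa_b(k,l)=\kappa_{1/b}(K/k,K/l). \tag{5}$$

## 3. A surrogate built from moments

Let $X$ be a compact metric space of reports, with repetitions allowed, on which each $F(y,\cdot)$ is continuous. Suppose that $X$ contains an optimal report for every $p$. Take continuous features $\chi=(\chi_1,\dots,\chi_d)$ on $X$, and let $V$ be their span together with the constants. On $\mathcal C=\operatorname{conv}\chi(X)$ define
$$\psi_y(u)=1-\max\Big\{\int F(y,\cdot)\,d\mu:\ \mu\text{ a probability measure on }X,\ \int\chi\,d\mu=u\Big\}. \tag{6}$$
Mixing measures shows that $\psi_y$ is convex, and its values lie in $[0,1]$.

By Carathéodory's theorem, each $u\in\mathcal C$ is represented by a measure $\mu_u$ with at most $d+1$ atoms. Let $\mathrm{pred}(u)$ be a heaviest atom of $\mu_u$.

**Proposition 3.1.** *Suppose that for every $p$ there are functions $Q_y\in V$, for $y\in\operatorname{supp}p$, such that on $X$*
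$$Q_y\ge F(y,\cdot),\qquad \sum_yp_y\big(Q_y-F(y,\cdot)\big)\le\tfrac12g_p. \tag{7}$$
*Then $\min\sum_yp_y\psi_y=1-B(p)$, and*
$$g_p(\mathrm{pred}\,u)\le2(d+1)\Big(\sum_yp_y\psi_y(u)-\big(1-B(p)\big)\Big) \tag{8}$$
*for all $p$ and $u$. In particular the surrogate is calibrated.*

*Proof.* Every measure representing $u$ gives $Q_y$ the same integral, so $1-\psi_y(u)\le\int Q_y\,d\mu_u$. Averaging over $y$ and using (7),
$$1-\sum_yp_y\psi_y(u)\le\int\big(S_p+\tfrac12g_p\big)\,d\mu_u=B(p)-\tfrac12\int g_p\,d\mu_u .$$
The heaviest atom has mass at least $1/(d+1)$, which gives (8). At $u=\chi(x^*)$, with $x^*$ optimal, the surrogate risk is at most $1-B(p)$. □

The space $V$ is fixed, but the majorants $Q_y$ may depend on $p$. This freedom is what allows $d$ to be smaller than the rank. To use it we need approximations whose error vanishes wherever the regret does.

Let $\mathcal E$ be the closed elliptical region with foci $\pm1$ and semi-axes $5/4$ and $3/4$.

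**Lemma 3.2.** *Let $f,G$ be holomorphic near $\mathcal E$, bounded by 1 on $\mathcal E$, and real on $[-1,1]$. Suppose that $\max_{[-1,1]}|G|\ge e^{-\tau}$, where $\tau\ge1$. For $0<\eta\le1$ there is a real polynomial $Q$ of degree at most $C(\tau+\log(1/\eta))$ with*
$$0\le Q-f\le\eta|G|\qquad\text{on }[-1,1].$$

*Proof.* We first bound $|G|$ below by a polynomial. Let $\Phi$ map the interior of $\mathcal E$ conformally onto the unit disc. Fix $r_1<r_2<1$ with $|\Phi|\le r_1$ on $[-1,1]$, and choose $t_0\in[-1,1]$ with $|G(t_0)|\ge e^{-\tau}$.

Let $z_1,\dots,z_n$ be the zeros of $G$ in $\{|\Phi|<r_2\}$, with multiplicity. Divide $G\circ\Phi^{-1}$ by the corresponding Blaschke factors. The quotient $H$ satisfies $|H|\le1$. Each factor has modulus at most $(r_1+r_2)/(1+r_1r_2)<1$ at $\Phi(t_0)$, so $n\le C\tau$.

The function $-\log|H|$ is nonnegative and harmonic on the disc of radius $r_2$, and it is at most $\tau$ at $\Phi(t_0)$. By Harnack's inequality it is at most $C\tau$ on the disc of radius $r_1$.

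Since $\Phi^{-1}$ is Lipschitz on the disc of radius $r_2$, the $j$th Blaschke factor has modulus at least $c|t-z_j|$ at $\Phi(t)$, for $t\in[-1,1]$. Let $t_j$ be the point of $[-1,1]$ nearest to $z_j$, so that $|t-z_j|\ge|t-t_j|$, and put $\Pi(t)=\prod_{j=1}^n(t-t_j)$. We obtain $|G|\ge e^{-C\tau}|\Pi|$. Since $|\Pi|\le2^n$, enlarging $C$ gives
$$|G|\ge e^{-C\tau}\,\Pi^2\qquad\text{on }[-1,1]. \tag{9}$$

Now let $T_N$ be the Chebyshev polynomial of degree $N\ge1$, and let $P$ be the Hermite interpolant of $f$ at the zeros of $\Pi^2T_N$. It is real, has degree less than $2n+N$, and satisfies
$$f(t)-P(t)=\frac1{2\pi i}\oint_{\partial\mathcal E}\frac{\Pi(t)^2T_N(t)}{\Pi(z)^2T_N(z)}\,\frac{f(z)}{z-t}\,dz .$$
On $\partial\mathcal E$ the distance to $[-1,1]$ is at least $1/4$, and $|T_N|\ge2^{N-2}$. Hence $|f-P|\le\delta\,\Pi^2$ on $[-1,1]$, with $\delta=C\,16^n2^{-N}$.

Put $Q=P+\delta\,\Pi^2$. Then $0\le Q-f\le2\delta\,\Pi^2$. By (9), some $N\le C(\tau+\log(1/\eta))$ makes this at most $\eta|G|$. □

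## 4. The upper bound

The next lemma rests on the fact that the best expected score cannot be too close to constant on a dyadic range of sizes.

**Lemma 4.1.** *Let $\kappa$ be $\kappa_b$ or $\kappa_{1/b}$. Let $v(l)=\sum_i\kappa(k_i,l)\,w_i$ be a finite sum with $k_i\ge1$ and $w_i\in\mathbb R^s_+$, normalised so that $\sup_{l>0}\|v(l)\|_{\gamma'}=1$. For all $a\ge1$, $k>0$ and $0<\eta\le1$ there is a polynomial $Q$ of degree at most $C(a+\log(1/\eta))$ with*
$$0\le Q(r)-\kappa(k,r^2)\le\eta\big(1-\|v(r^2)\|_{\gamma'}\big)\qquad(a\le r\le2a).$$

*Proof.* We treat $\kappa_b$. The argument uses no relation between $b$ and $\gamma'$, so it also applies to $\kappa_{1/b}$.

*Step 1: extension to a half-plane.* For $\operatorname{Re}z>0$,
$$\kappa(k,z^2)=\frac{(1+b)\,k^{1-\theta}\,z^{2\theta-1}}{z+bk/z},\qquad \operatorname{Re}\Big(z+\frac{bk}z\Big)=\Big(|z|+\frac{bk}{|z|}\Big)\frac{\operatorname{Re}z}{|z|}.$$
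Consequently
$$|\kappa(k,z^2)|\le\kappa(k,|z|^2)\,\frac{|z|}{\operatorname{Re}z}. \tag{10}$$
Each coordinate $v_j(z^2)$ is either identically zero or equal to $z^{2\theta-1}$ times a function with positive real part. So it has a holomorphic $\gamma'$th power that is nonnegative on the positive axis. The function
$$G(z)=1-\sum_jv_j(z^2)^{\gamma'}$$
is therefore holomorphic on the half-plane. By (10) and the normalisation,
$$|G(z)|\le2\big(|z|/\operatorname{Re}z\big)^{\gamma'}. \tag{11}$$

*Step 2: a point where $G$ is not small.* For $k\ge1$,
$$\frac{\kappa(k,1/4)}{\kappa(k,1)}=4^{-\theta}\,\frac{bk+1}{bk+1/4}\le\kappa(1,1/4)<1 .$$
Hence $G(1/2)\ge1-\kappa(1,1/4)^{\gamma'}\ge c$.

*Step 3: propagation to $[a,2a]$.* By (11), the function $\tilde G(z)=G(z)/(2(4z)^{\gamma'})$ is bounded by 1 on $\operatorname{Re}z>1/4$.

Let $\omega(\zeta)$ be the harmonic measure of the segment $[1,3/2]$ in the right half-plane slit along that segment. Harnack's inequality in the disc $|\zeta-1/2|<1/2$ gives $\omega(t)\ge t\,\omega(1/2)$ for $0<t\le1/2$.

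Put $I=\tfrac14+[a,3a/2]\subseteq[a,2a]$. The two-constants theorem, in the variable $\zeta=(z-\tfrac14)/a$, gives
$$|\tilde G(1/2)|\le\big(\max_I|\tilde G|\big)^{\omega(1/(4a))}.$$
With Step 2 this yields $\max_{[a,2a]}|G|\ge e^{-Ca}$.

*Step 4: approximation.* The affine map from $[-1,1]$ onto $[a,2a]$ carries $\mathcal E$ into the sector $|\arg z|\le\pi/3$. There (10) and (11) bound $\kappa(k,z^2)$ and $G$ by constants. After dividing by these constants, Lemma 3.2 applies with $\tau=Ca$. Finally, $0\le G(r)\le\gamma'\big(1-\|v(r^2)\|_{\gamma'}\big)$ for $r>0$, and the constant factors can be absorbed into $\eta$. □

**Theorem 4.2.** *Let $K\ge1$ and $k_0>0$. Allow as outcomes $y=0$ and every $y\in\mathbb R^s_+$ with $k_0\le k(y)\le Kk_0$. The soft $F_\beta$ loss with reports in $\mathbb R_+^s$ has a calibrated convex surrogate of dimension*
$$d\le C\,sK^{1/4}$$
*that has the same Bayes risk and satisfies (8).*

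*Proof.* Replacing $(y,x)$ by $(t^{1-\theta}y,\,t^\theta x)$ preserves the score and multiplies both sizes by $t$. So we may take $k_0=1$.

For a distribution $p$ put
$$v(l)=\sum_{y\ne0}p_y\,\kappa_b(k(y),l)\,\hat y,\qquad v_*=\sup_{l>0}\|v(l)\|_{\gamma'} .$$
The supremum is attained in $[1,K]$, by the monotonicity of $\kappa_b$. For $x\ne0$ we have $S_p(x)=\langle v(l(x)),\hat x\rangle$. Hölder's inequality, with its equality case, gives
$$B(p)=\max\{p_0,v_*\},\qquad g_p(x)\ge v_*-\|v(l(x))\|_{\gamma'}\quad(x\ne0). \tag{12}$$

*The features.* If $1\le l\le K$, then one of $r=\sqrt l$ and $r=\sqrt{K/l}$ lies in $[1,K^{1/4}]$. For each of these two choices of $r$, and each integer $i\ge0$ with $2^i\le K^{1/4}$, take the compact piece
$$\{x\in\mathbb R_+^s:\ 1\le l(x)\le K,\ \ 2^i\le r\le2^{i+1}\}.$$
Let $X$ be the disjoint union of these pieces and the isolated report $0$. It contains an optimal report for every $p$.

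Let $D_i=\lceil C(2^i+\log2K)\rceil$ be the degree bound of Lemma 4.1 for $a=2^i$ and $\eta=1/(2K)$. On a piece with index $i$ use the features
$$\hat x_j\,r^m\qquad(1\le j\le s,\ \ 0\le m\le D_i),$$
extended by zero to the rest of $X$. Add the indicator of the report $0$. Then
$$d\le1+2s\sum_i(D_i+1)\le Cs\big(K^{1/4}+\log^22K\big)=O(sK^{1/4}).$$

*The majorants.* For $y=0$ take $Q_y=F(0,\cdot)$, which is a feature. This settles the case $p_0=1$, so assume $v_*>0$.

On each piece apply Lemma 4.1 to $v/v_*$. When $r=\sqrt{K/l}$, first use the identity in (5), noting that $K/k(y)\ge1$. Since $\eta\le\kappa_b/2$ by (5), we obtain for each $k\in[1,K]$ a polynomial $Q^{(k)}$ of degree at most $D_i$ with
$$0\le Q^{(k)}(r)-\kappa_b(k,l)\le\tfrac12\,\kappa_b(k,l)\Big(1-\frac{\|v(l)\|_{\gamma'}}{v_*}\Big).$$
For $y\ne0$ define $Q_y(x)=\langle\hat y,\hat x\rangle\,Q^{(k(y))}(r)$ on each piece, and $Q_y(0)=0$. Then $Q_y\in V$, and $Q_y\ge F(y,\cdot)$ because $\langle\hat y,\hat x\rangle\ge0$. On each piece, (12) gives
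$$\sum_yp_y\big(Q_y(x)-F(y,x)\big)\le\tfrac12S_p(x)\Big(1-\frac{\|v(l)\|_{\gamma'}}{v_*}\Big)\le\tfrac12\big(v_*-\|v(l)\|_{\gamma'}\big)\le\tfrac12g_p(x).$$
At the report $0$ the left side vanishes. So (7) holds, and Proposition 3.1 applies. □

*Remark 4.3 (Fractional outcomes).* For $K>1$ the loss in Theorem 4.2 has infinite rank, since the functions $1/(bk+l)$ of $l$ are linearly independent. Inequality (8) extends to all Borel distributions on its compact outcome set, because both sides are weakly continuous in $p$.

## 5. The lower bound

We first turn a flat maximum in the size variable into a large value of $\mathrm{val}$. We then construct such a maximum using only integer outcome sizes.

**Lemma 5.1.** *Let $1\le n\le K\le s-1$ and $w_1,\dots,w_K>0$. Suppose that*
$$f(\rho)=\rho^\theta\sum_{k=1}^K\frac{w_k}{k+\rho} \tag{13}$$
*attains its maximum over $\rho>0$ at $\rho_0$, and that $f(\rho_0)-f(\rho)=O((\rho-\rho_0)^{2n})$ as $\rho\to\rho_0$. Then $\mathrm{fsd}(L^{\rm soft}_{s,K})\ge n(s-1)$.*

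*Proof.* Let $p$ be uniform on each layer $k=1,\dots,K$, with layer mass proportional to $w_k/k$. By (3), $S_p(x)$ is a positive multiple of $\langle\mathbf 1,\hat x\rangle f(l(x)/b)$. So the multiple of $\mathbf 1$ of size $l_0=b\rho_0$ is optimal.

Let $h\in\mathrm{Lin}(p)$, and let $e$ be the difference of two standard basis vectors. For $l$ near $l_0$ put $\alpha=|l-l_0|^n$, and let $x_\pm$ be the positive multiple of $\mathbf 1\pm\alpha e$ that has size $l$. The multiplier is the same for both signs and has a positive limit as $l\to l_0$.

Since $\|\mathbf 1\pm\alpha e\|_\gamma=\|\mathbf 1\|_\gamma+O(\alpha^2)$, we have $g_p(x_\pm)=O(\alpha^2)$. By (2), $S_h(x_+)-S_h(x_-)=O(\alpha^2)$. By (3), this says
$$\sum_{k=1}^K\frac{\langle a_k,e\rangle}{bk+l}=O(|l-l_0|^n).$$
Therefore $\sum_k\langle a_k,e\rangle(bk+l_0)^{-m}=0$ for $m=1,\dots,n$.

The matrix of these coefficients has rank $n$, by the Vandermonde determinant, and the vectors $e$ span a space of dimension $s-1$. Since the layer sums range freely, these are $n(s-1)$ independent linear conditions on $h$. □

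The construction uses two inequalities of Mastroianni and Totik [16, Theorems 3.1 and 4.1]. Let $W$ be a doubling weight on the circle, and put $W_N(\varphi)=N\int_{\varphi-1/N}^{\varphi+1/N}W$. Every trigonometric polynomial $P$ of degree at most $N$ satisfies
$$\int|P|\,W_N\le C_W\int|P|\,W,\qquad \int|P'|\,W\le C_WN\int|P|\,W. \tag{14}$$
Write $P^*(\varphi)=\max_{|\varphi'-\varphi|\le1/N}|P(\varphi')|$. Then $P^*(\varphi)\le\int_{\varphi-1/N}^{\varphi+1/N}(N|P|+|P'|)$. Fubini's theorem and (14) give, with a larger constant,
$$\int P^*\,W\le C_W\int|P|\,W,\qquad \int(P')^*\,W\le C_WN\int|P|\,W. \tag{15}$$
We pass from such inequalities to a positive quadrature rule by duality, as in Mhaskar, Narcowich and Ward [17].

**Lemma 5.2.** *There is $c_0>0$, depending only on $\beta$, such that for every large integer $K$ there are positive weights for which (13) has a maximum as in Lemma 5.1, with $n=\lfloor c_0K^{1/4}\rfloor$.*

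*Proof.* Put $\sigma=K^{1/4}$ and $\varepsilon=\frac12\sin\pi\theta$. Fix an integer $J$ with $5\cdot2^{-J}\le\varepsilon$, and let $N=2n(J+1)$. We use the variables
$$q=\frac{\sigma-\sqrt\rho}{\sigma+\sqrt\rho},\qquad \varphi=2\arctan\frac{\sqrt k}{\sigma}\in(0,\pi).$$

*Step 1: a solution with continuous sizes.* Let $f_0(\rho)=1-\varepsilon q^{2n}$. On the plane slit along the negative axis we have $|q|<1$, and $q=e^{-i\varphi}$ at the boundary point $\rho=-k+i0$. Cauchy's formula on a keyhole contour gives
$$\rho^{-\theta}f_0(\rho)=\int_0^\infty\frac{m(k)\,dk}{k+\rho},\qquad m(k)=\frac{k^{-\theta}}\pi\big(\sin\pi\theta-\varepsilon\sin(\pi\theta+2n\varphi)\big).$$
The bracket lies between $\varepsilon$ and $3\varepsilon$. Put
$$d\nu=\frac{m(k)\,dk}{k+\sigma^2},\qquad R_\rho(k)=\rho^\theta\,\frac{k+\sigma^2}{k+\rho},$$
so that $f_0(\rho)=\int R_\rho\,d\nu$.

We have $dk/(k+\sigma^2)=\tan(\varphi/2)\,d\varphi$. So the density of $\nu$ in $\varphi$ is within a factor 3 of a constant multiple of $W(\varphi)=|\tan(\varphi/2)|^{1-2\theta}$. This weight is doubling, since $|1-2\theta|<1$.

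*Step 2: moving to integer sizes.* Obtain $\nu_1$ from $\nu$ by discarding $k>K$ and replacing each remaining $k$ by $\lceil k\rceil$. Since $R_\rho(\lceil k\rceil)\le(1+\sigma^{-2})R_\rho(k)$,
$$\int R_\rho\,d\nu_1\le(1+\sigma^{-2})f_0(\rho). \tag{16}$$
Rounding moves $\varphi$ by at most $2/\sigma$, and the discarded part lies in $[\pi-2/\sigma,\pi]$. Take $c_0$ small enough that $2/\sigma\le1/N$.

Let $P$ be a cosine polynomial of degree at most $N$, and let $U$ be $P$ or $|P|$. Rounding changes $\int U\,d\nu$ by at most $(2/\sigma)\int(P')^*\,d\nu$. On the discarded part, $|P|$ is at most the minimum of $P^*$ over $[\pi-1/N,\pi]$. The discarded part carries at most a fraction $C(N/\sigma)^{2\theta}$ of the $\nu$-mass of that interval. So (15) gives
$$\Big|\int U\,d(\nu-\nu_1)\Big|\le C\Big(\frac N\sigma+\Big(\frac N\sigma\Big)^{2\theta}\Big)\int|P|\,d\nu .$$
Choose $c_0$ so that the coefficient on the right is at most $\varepsilon/5$. Combining the two choices of $U$,
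$$\Big|\int P\,d(\nu-\nu_1)\Big|\le\frac\varepsilon4\int|P|\,d\nu_1 .$$

By the Hahn–Banach theorem in $L^1(\nu_1)$, there is a function $\delta$ with $|\delta|\le\varepsilon/4$ such that $\nu_2=(1+\delta)\nu_1$ and $\nu$ agree on all cosine polynomials of degree at most $N$. The measure $\nu_2$ gives positive mass to each of $1,\dots,K$. Hence $f(\rho)=\int R_\rho\,d\nu_2$ has the form (13). By (16), for large $K$,
$$f\le(1+\varepsilon/2)f_0. \tag{17}$$

*Step 3: the maximum.* At $\rho_0=\sigma^2$ we have $q=0$ and $R_\rho$ is constant, so $f(\rho_0)=f_0(\rho_0)=1$.

For $q\ne0$, the function $R_\rho$ is a constant multiple of $1/(\xi-\cos\varphi)$, where $\xi=(q+q^{-1})/2$. Therefore $R_\rho\cdot\big(1-\cos(N\varphi)/T_N(\xi)\big)$ is a cosine polynomial of degree less than $N$, and $\nu$ and $\nu_2$ agree on it. Since $T_N(\xi)=(q^N+q^{-N})/2$,
$$|f-f_0|\le\frac{f+f_0}{|T_N(\xi)|}\le5|q|^N .$$

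If $q^{2n}\le1/2$, the right side is at most $\varepsilon q^{2n}$, so $0\le1-f\le2\varepsilon q^{2n}$. If $q^{2n}\ge1/2$, then (17) gives $f\le(1+\varepsilon/2)(1-\varepsilon/2)<1$. Thus $\rho_0$ is a global maximum with the required order of contact. □

**Theorem 5.3.** *For every $\beta\in(0,\infty)$ there are $c,C>0$ such that, for all $s\ge2$ and $1\le K\le s$,*
$$c\,sK^{1/4}\ \le\ \mathrm{fsd}(L^{\rm soft}_{s,K})\ \le\ \mathrm{CCdim}(L^{\rm soft}_{s,K})\ \le\ C\,sK^{1/4}.$$
*In particular, with all label sets allowed, the dimension is $\Theta(s^{5/4})$.*

*Proof.* The last two inequalities are Proposition 2.1 and Theorem 4.2. For large $K$, the first follows from Lemmas 5.1 and 5.2 applied to $\min\{K,s-1\}$. For the remaining bounded range of $K$, use singletons only. Lemma 5.1 applies to $f(\rho)=\rho^\theta/(1+\rho)$ with $n=1$ and gives $s-1$. □

## 6. Clipped reports

In this section $\beta=1$ and reports lie in $[0,1]^s$. The best expected score at a given size is now only piecewise analytic: its second derivative jumps when a coordinate reaches 1. We place these jumps so that each pair of them produces another tie.

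**Lemma 6.1.** *There is $\eta>0$ with the following property. Let $f$ be a positive continuous function on a compact interval, with $\int f=2$ and $\max f\le(1+\eta)\min f$. Then there are interior points $a,a'$ and a $C^1$ function $E\ge0$ such that*
$$E'''=f-\delta_a-\delta_{a'}$$
*as distributions, and $(E,E',E'')=(0,0,\tfrac12)$ at both endpoints.*

*Proof.* By rescaling, take the interval to be $[-1,1]$. For $f\equiv1$, let $a=-\frac12-\frac1{2\sqrt3}$ and $a'=-\frac12+\frac1{2\sqrt3}$, and put
$$E(t)=\tfrac14(t+1)^2+\tfrac16(t+1)^3-\tfrac12(t-a)_+^2-\tfrac12(t-a')_+^2 .$$
The conditions at $t=1$ reduce to $a+a'=-1$ and $a^2+a'^2=2/3$, which hold.

Clearly $E>0$ on $(-1,a]$. On $[a,a']$ we have $E'=\frac12t^2+\frac12t+1+a\ge\frac78+a>0$. On $[a',1)$ we have $E=(1-t)^2(1+2t)/12>0$.

For $f$ uniformly near 1 with integral 2, solve the equation from the left endpoint. The conditions at $t=1$ prescribe $a+a'$ and $a^2+a'^2$ continuously in $f$, so they have a nearby solution. The function $E$ changes little uniformly, and $E''$ stays positive on fixed neighbourhoods of the endpoints. Hence $E\ge0$. □

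**Theorem 6.2.** *For all large $s$,*
$$c\,s^2\le\mathrm{fsd}(L_s^{\rm clip})\le\mathrm{CCdim}(L_s^{\rm clip})\le s^2+1 .$$
*The lower bound uses only label sets with sizes between $M$ and $38M$, where $M=\lfloor s/10^6\rfloor$.*

*Proof.* For the upper bound, a nonzero report of norm less than 1 can be scaled to norm 1 without leaving the cube or lowering any score. Take $X=\{0\}\cup\{x\in[0,1]^s:\|x\|_2\ge1\}$. Use the features $x_j/(k+\|x\|_2^2)$ for $1\le j,k\le s$, and the indicator of $0$. Proposition 3.1 applies with $Q_y=F(y,\cdot)$.

For the lower bound we construct a distribution whose expected score is proportional to $\langle\alpha,x\rangle/\Psi(\|x\|_2^2/M)$, for a concave function $\Psi$ and a vector $\alpha$ of label strengths.

*Step 1: the function $\Psi$.* For a small constant $\varepsilon>0$ and $0\le z\le2\cdot10^6$, define
$$\frac1{\Psi(z)}=\frac1{37}\Big(\frac1{z+1}+\frac{36}{z+38}\Big)+\frac\varepsilon M\sum_{k=M+1}^{2M}\frac1{z+k/M}=:\sum_k\frac{w_k}{z+k/M}.$$
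The last sum runs over $k\in\{M,\dots,2M\}\cup\{38M\}$. As $\varepsilon\to0$, the function $\Psi$ tends to $z+37-36/(z+2)$ with all its derivatives, uniformly in $M$. So $\Psi''<0$ for small $\varepsilon$.

On the range $I$ of $\Psi'$, write $\lambda=\Psi'(z)$ and define
$$\Psi^*(\lambda)=\Psi(z)-\lambda z,\qquad \Gamma(\lambda)=\lambda\Psi^*(\lambda).$$
Then $(\Psi^*)'=-z$ and $\Gamma'=\Psi(z)-2\lambda z$. At $\varepsilon=0$ we have $I\subset(1,10]$ and
$$\Psi^*=35+2\lambda-12\sqrt{\lambda-1},\qquad (\Psi^*)''=\frac3{(\lambda-1)^{3/2}},\qquad \Gamma'''=\frac{9(\lambda-2)}{2(\lambda-1)^{5/2}} .$$
At $\varepsilon=0$ and $\lambda=13/4$,
$$(z,\Gamma',\Gamma'',\Gamma''')=\big(2,\ 17,\ -\tfrac{10}9,\ \tfrac{20}{27}\big). \tag{18}$$

We can therefore fix $\varepsilon>0$ and a short interval $I_0\subset[3.25,3.3]$, both independent of $M$, with these properties:

- $I\subset[0.9,11]$.
- $(\Psi^*)''\ge0.8$ on $I\cap(0,3.3]$.
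- $\Gamma'''>0$ on $I\cap[3,\infty)$.
- On $I_0$ the four quantities in (18) are within one per cent of the displayed values, and $\max\Gamma'''\le(1+\eta)\min\Gamma'''$.

*Step 2: the label strengths.* On $I_0$ the function $t(\lambda)=(1-M\Gamma''(\lambda))/2$ is close to $5M/9$ and has derivative close to $-10M/27$. Let $\lambda_0<\dots<\lambda_n$ be the points of $I_0$ where it is an even integer. For large $M$ we have $cM\le n\le M$. Define $z_i$ by $\Psi'(z_i)=\lambda_i$, and put
$$n_1=\lfloor7M/4\rfloor,\qquad \delta=z_0-n_1/M\in(0.2,0.3).$$
Choose $\alpha_1,\dots,\alpha_s$ in four groups.

1. In each interval $(\lambda_{i-1},\lambda_i)$, take the two points given by Lemma 6.1 for $f=M\Gamma'''/2$. This function has integral 2 there.
2. Take $t(\lambda_n)$ copies of $\lambda_n+M\Gamma'(\lambda_n)/(2t(\lambda_n))$, a number between 18 and 20.
3. Take $n_1-t(\lambda_0)$ copies of $\lambda_0$. There are now $n_1$ labels.
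4. Give the remaining $s-n_1$ labels a common strength $\alpha_{\rm w}>0$, with $(s-n_1)\alpha_{\rm w}^2=M\delta\lambda_0^2$. We call these labels *weak*. Their strength is less than $0.01$.

We claim that
$$D(\lambda):=M\Gamma(\lambda)-\sum_j\big(\alpha_j^2-(\alpha_j-\lambda)_+^2\big) \tag{19}$$
is nonnegative on $I$ and vanishes at every $\lambda_i$. Its derivatives are
$$D'=M\Gamma'-2\sum_j(\alpha_j-\lambda)_+,\qquad D''=M\Gamma''+2\,\#\{j:\alpha_j>\lambda\}.$$
Group 2 makes $D'(\lambda_n)=0$ and $D''(\lambda_n)=1$.

Working from right to left, $D-D(\lambda_n)$ equals $2E$ on each $[\lambda_{i-1},\lambda_i]$, where $E$ is the function from Lemma 6.1. Indeed, the two functions have the same third derivative there and the same data at the right endpoint. So $D-D(\lambda_n)$ is nonnegative on $[\lambda_0,\lambda_n]$ and vanishes, with its first derivative, at every $\lambda_i$.

To the right of $\lambda_n$ the interval $I$ contains no $\alpha_j$, and $\Gamma'''>0$. Hence $D''\ge1$ there, and $D\ge D(\lambda_n)$.

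For $\lambda\in I$ with $\lambda\le\lambda_0$, the sum in (19) is a quadratic with constant term $M\delta\lambda_0^2$ and leading coefficient $-n_1$. The equation $D'(\lambda_0)=0$ fixes its linear coefficient as $M(\Psi(z_0)-2\delta\lambda_0)$. Therefore
$$\frac{D(\lambda)}M=\lambda\big[\Psi^*(\lambda)-(\Psi(z_0)-\lambda z_0)\big]-\delta(\lambda-\lambda_0)^2 .$$
The bracket is the excess of $\Psi^*$ over its tangent at $\lambda_0$, so it is at least $0.4(\lambda-\lambda_0)^2$. Thus $D(\lambda)/M\ge(0.36-\delta)(\lambda-\lambda_0)^2\ge0$, and $D(\lambda_0)=0$. It follows that $D(\lambda_n)=0$, which proves the claim.

*Step 3: the distribution and its ties.* The weak labels alone have total strength at least $\sqrt{2M(s-n_1)}>760M$, and every $\alpha_j$ is less than 20. So for $k\le38M$ the numbers $k\alpha_j/\sum_i\alpha_i$ lie in $(0,1)$ and sum to $k$. They form a relative interior point of the convex hull of the $k$-set indicators. Hence they are the marginals of a distribution with full support on the $k$-sets.

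Mix these distributions with masses proportional to $w_k/k$, and call the result $p$. By (3),
$$S_p(x)=\text{const}\cdot\frac{2\langle\alpha,x\rangle}{M\Psi(z)},\qquad z=\|x\|_2^2/M .$$
For $0\le x_j\le1$ and $\lambda>0$,
$$\lambda(2\alpha_jx_j-\lambda x_j^2)\le\alpha_j^2-(\alpha_j-\lambda)_+^2,$$
with equality at $x_j=\min\{1,\alpha_j/\lambda\}$. Sum over $j$ with $\lambda=\Psi'(z)$ and use $D\ge0$. This gives $2\langle\alpha,x\rangle\le M\Psi(z)$ throughout the cube.

Now let $x^{(i)}_j=\min\{1,\alpha_j/\lambda_i\}$, and put $z=\|x^{(i)}\|_2^2/M$. Since $D(\lambda_i)=0$,
$$M\big(\Psi(z_i)-\lambda_iz_i\big)=2\langle\alpha,x^{(i)}\rangle-\lambda_iMz\le M\big(\Psi(z)-\lambda_iz\big).$$
Strict concavity of $\Psi$ forces $z=z_i$ and equality. So $x^{(0)},\dots,x^{(n)}$ are all optimal, and their sizes $Mz_i$ are distinct.

*Step 4: counting conditions.* Let $h\in\mathrm{Lin}(p)$, and let $e$ be the difference of the basis vectors of two weak labels. The weak coordinates of $x^{(i)}$ are equal and lie in $(0,1)$. So $\langle x^{(i)},e\rangle=0$, and $x^{(i)}$ can move in both directions along $e$.

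Each $x^{(i)}$ stays optimal under small perturbations of $p$ by $\pm h$. Hence the derivative of $S_h$ along $e$ vanishes at $x^{(i)}$, which by (3) means
$$\sum_k\frac{\langle a_k,e\rangle}{k+Mz_i}=0\qquad(0\le i\le n).$$
There are $M+2\ge n+1$ layers, so this Cauchy matrix has rank $n+1$. The vectors $e$ span a space of dimension $s-n_1-1$. Therefore $\mathrm{val}(p)\ge(n+1)(s-n_1-1)\ge cs^2$. □

**Corollary 6.3.** *On label sets with sizes between $M$ and $38M$, the soft Dice loss has convex calibration dimension $O(s)$ with reports in $\mathbb R_+^s$, and $\Theta(s^2)$ with reports in $[0,1]^s$.*

*Proof.* Combine Theorem 4.2, at $k_0=M$ and $K=38$, with Theorem 6.2. □

## 7. A control: the linear denominator

The other common soft Dice score is $2\langle\mathbf 1_A,x\rangle/(|A|+\sum_jx_j)$ on $[0,1]^s$. For it the witness of Zhang [2, Theorem 5.1] already gives the answer.

That witness has a core of $t$ labels. Write $l=\sum_jx_j$, and let $a\le t$ be the sum of $x$ over the core. Zhang's calculation holds for real $x$, and it gives the expected score on layer $k$ as
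$$\frac{2k}{k+s}\cdot\frac{l+(a/t)k}{k+l}.$$
So every set containing the core remains optimal in the cube. The ties among these sets give $\mathrm{val}(p)\ge\frac2{3\sqrt3}s^2-O(s)$, as in [2]. The upper bound $s^2+1$ follows as in Theorem 6.2.

Here the best expected score is constant on the whole interval $t\le l\le s$. This is the behaviour that the proof of Lemma 4.1 excludes for unclipped reports under (1).

## 8. The frontier

The proofs above are not machine-checked. They concern the number of outputs, and we make no claim about the cost of evaluating (6). They leave the exact values for set-valued reports, asked for in [1], untouched.

**Question 8.1.** Does $\mathrm{CCdim}(L^{\rm soft}_{s,s})/s^{5/4}$ converge, and does $\mathrm{fsd}$ have the same leading constant?

Our constants are not uniform as $\beta$ approaches either end of the scale. Whether the leading constant is monotone in $\beta$ is the soft counterpart of [1, Question 10.3].

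**Question 8.2.** What is the dimension of the clipped loss with fractional outcomes of size between 1 and $s$?

Theorem 6.2 gives $\Omega(s^2)$. The rank is infinite in that setting, and Lemma 4.1 does not apply.

## References

[1] Korea Superintelligence Labs, *The convex calibration dimension of the multi-label $F_1$ loss at two and three labels, and the $F_\beta$ scale*, manuscript, 2026.

[2] M. Zhang, *Exact Rank and Convex Calibration Dimension Lower Bounds for the Multi-Label $F_1$ Loss*, arXiv:2608.08399. We use its Lemma 4.1 and the witness in its Theorem 5.1.

[3] H. G. Ramaswamy and S. Agarwal, *Convex Calibration Dimension for Multiclass Loss Matrices*, Journal of Machine Learning Research **17** (2016), no. 14, 1–45.

[4] A. Nowak-Vila, F. Bach and A. Rudi, *Sharp Analysis of Learning with Discrete Losses*, AISTATS 2019; arXiv:1810.06839.

[5] M. Zhang, H. G. Ramaswamy and S. Agarwal, *Convex Calibrated Surrogates for the Multi-Label F-Measure*, ICML 2020; arXiv:2009.07801.

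[6] F. Milletari, N. Navab and S.-A. Ahmadi, *V-Net: Fully Convolutional Neural Networks for Volumetric Medical Image Segmentation*, 3DV 2016; arXiv:1606.04797.

[7] J. Bertels, D. Robben, D. Vandermeulen and P. Suetens, *Optimization with soft Dice can lead to a volumetric bias*, arXiv:1911.02278.

[8] M. Nordström, H. Hult, A. Maki and F. Löfman, *Noisy Image Segmentation With Soft-Dice*, arXiv:2304.00801.

[9] Z. Wang, T. Popordanoska, J. Bertels, R. Lemmens and M. B. Blaschko, *Dice Semimetric Losses: Optimizing the Dice Score with Soft Labels*, arXiv:2303.16296.

[10] H. G. Ramaswamy, A. Tewari and S. Agarwal, *Consistent algorithms for multiclass classification with an abstain option*, Electronic Journal of Statistics **12** (2018), 530–554.

[11] A. Fix and S. Agarwal, *Duality and the Continuous Graphical Model*, ECCV 2014.

[12] H. Bauermeister, E. Laude, T. Möllenhoff, M. Moeller and D. Cremers, *Lifting the Convex Conjugate in Lagrangian Relaxations: A Tractable Approach for Continuous Markov Random Fields*, arXiv:2107.06028. The function (6) is a lifted biconjugate in their sense.

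[13] A. Dytso, S. Yagli, H. V. Poor and S. Shamai, *The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points*, IEEE Transactions on Information Theory **66** (2020), 2006–2022.

[14] N. Kashyap and M. Krishnapur, *How many modes can a mixture of Gaussians with uniformly bounded means have?*, arXiv:2005.01580.

[15] J. Finocchiaro, R. Frongillo and B. Waggoner, *Unifying Lower Bounds on Prediction Dimension of Consistent Convex Surrogates*, arXiv:2102.08218.

[16] G. Mastroianni and V. Totik, *Weighted polynomial inequalities with doubling and $A_\infty$ weights*, Constructive Approximation **16** (2000), 37–71. The source of (14).

[17] H. N. Mhaskar, F. J. Narcowich and J. D. Ward, *Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature*, Mathematics of Computation **70** (2001), 1113–1130.
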